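# Shuffle and Inherit: A Short Proof of the Jasin–Sinha Bound for Etail Order Fulfillment

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the model of Jasin and Sinha, in which a retailer with finite inventories and an unlimited back-up facility serves independent, identically distributed multi-item orders. Their main theorem states that, as the horizon and the inventories grow in proportion, a correlated rounding of a linear program has a competitive ratio no larger than a weighted average of $B(n)=\lfloor (n+1)^2/4\rfloor/n$ over the order sizes $n$. We give a short, self-contained proof with the same constant for every $n$. We shuffle the items of an order and let each item inherit its predecessor's facility as often as the prescribed probabilities allow. The analysis of this rule consists of one induction, one union bound, and the fact that a convex function on a cube is maximized at a vertex.

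## 1 Introduction

An online retailer pays a fixed charge for each box it ships, so it prefers to send a whole order from one facility. Limited inventory often prevents this. A linear program (LP) can determine how frequently each item should come from each facility, but it does not say how to coordinate the items within an order.

Coordination matters even in tiny instances. Suppose that an order has two items, and that each should be shipped half of the time from the East and half of the time from the West. Separate coin flips produce 1.5 boxes on average. If the second item copies the first, the frequencies are unchanged and one box suffices.

Jasin and Sinha (2014, 2015) showed how to coordinate any number of items with arbitrary frequencies, using a multi-stage partition of the unit interval. This leads to our question: can their guarantee be obtained just by letting each item copy the previous one? It can, provided that the items are first shuffled.

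### 1.1 This paper and our contributions

We prove the main theorem of Jasin and Sinha (2014, Theorem 3) in full, without using any of their intermediate results. The heart of that theorem is a rounding statement. Given $n$ distributions over facilities, one for each item, we must sample from them jointly so that each facility is used with probability at most $B(n)$ times its largest marginal.

Our contribution is a three-paragraph proof of this statement (Lemma 2). The original proof decomposes each facility's marginals into layers, builds two nested families of breakpoints, and redistributes the leftover intervals. None of these steps is needed here. The passage from rounding to inventory control is standard, and we include it for completeness. We simplify the proof and do not improve the constant.

Section 2 describes the model, and Section 3 reduces the problem to rounding. Section 4 states and proves the theorem. Section 5 concludes.

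### 1.2 Literature Review

The model, the LP, and the constant $B(n)$ are due to Jasin and Sinha (2014, 2015). Our appendix follows their strategy of first ignoring inventory and then charging for stock-outs. The quadratic $m(n+1-m)/n$ that ends our proof also ends theirs, where it arises from a different construction.

The closest later work is Ma (2023), who obtains the factor $1+\ln n$ from a short scheme based on exponential clocks. His analysis embeds the clocks in Poisson processes, conditions on an arrival time, and integrates a tail bound. That factor is smaller than $B(n)$ for $n\ge12$ but larger for $2\le n\le 11$, so it does not imply the theorem considered here. In particular, it does not give asymptotic optimality for two-item orders. Our argument is finite and treats all order sizes at once.

In terms of methodology, our inheritance step is the classical maximal coupling of two distributions (Lindvall 1992). Applying it along a sequence of distributions is a familiar way to limit switching in online algorithms (Blum and Burch 2000, Geulen et al. 2010). Phan et al. (2026) study couplings that minimize the expected number of distinct values. They use maximal couplings along a random sequence as a numerical baseline, and they bound a Poisson coupling by summing over consecutive pairs in an ordering. We therefore claim no novelty for the coupling itself. What appears to be new is that it yields the factor $B(n)$ for every facility simultaneously.

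## 2 Model Description

### 2.1 Basic Setting

There are finitely many items $i$, facilities $k$, and customer regions $j$. An order type $q$ is a nonempty set of items, with one unit requested of each. In each of $T$ periods, independently, at most one order arrives. It has type $q$ and region $j$ with probability $\lambda_j^q$. We discard pairs with $\lambda_j^q=0$.

Facility $k$ starts with $S_{ki}\ge0$ units of item $i$ and is never replenished. Facility 1 is a back-up with $S_{1i}=\infty$. Each order must be served on arrival by an assignment $\sigma$ of its items to facilities. We say that $\sigma$ *uses* $k$ if $\sigma(i)=k$ for some $i$. The cost of the assignment is

$$\sum_{i\in q}c_{\sigma(i)ij}+\sum_{k\text{ used by }\sigma}b_{kj},$$

where the variable costs $c_{kij}$ and fixed costs $b_{kj}$ are nonnegative. A policy may be randomized, but it cannot see future orders or ship more than the available stock.

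### 2.2 Asymptotic Scaling and Performance Measure

The problem of scale $\theta$ has $\theta T$ periods and inventories $\theta S_{ki}$, where $\theta T$ is a positive integer. Let $J^*(\theta)$ be its optimal expected cost. We evaluate a policy with total cost $C(\theta)$ by the limit of $\mathbf E[C(\theta)]/J^*(\theta)$ as $\theta\to\infty$.

## 3 An Approximate LP

Consider the following LP. It is the program $\tilde J^M_{LP}$ of Jasin and Sinha (2014), with the variables of each pair $(q,j)$ divided by $T\lambda_j^q$.

$$
\begin{aligned}
\min\quad & T\sum_{q,k,j}\lambda_j^q\Big[\sum_{i\in q}c_{kij}\,u^q_{kij}+b_{kj}\,y^q_{kj}\Big]\\
\text{s.t.}\quad & T\sum_j\sum_{q\ni i}\lambda_j^q\,u^q_{kij}\le S_{ki} &&\forall k,i, &&(1)\\
& \sum_k u^q_{kij}=1 &&\forall q,j,\ i\in q, &&(2)\\
& 0\le u^q_{kij}\le y^q_{kj} &&\forall q,k,j,\ i\in q. &&(3)
\end{aligned}
$$

The back-up facility makes the LP feasible. Fix any optimal solution $(u,y)$, and write its value as $V+W$, where $V$ collects the variable costs and $W$ the fixed costs. Define the probability distribution

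$$F(q,k,j)=\frac{T\lambda_j^q\,b_{kj}\,y^q_{kj}}{W}.$$

We assume throughout that $W>0$. The original theorem also needs this for $F$ to be defined.

For each $(q,j)$, let $g_j^q$ be a distribution over assignments. These distributions define the following policy, called IPFC by Jasin and Sinha.

> **Fulfillment Control (IPFC)**
>
> When an order of type $q$ arrives from region $j$, do:
>
> 1. Draw $\sigma$ from $g_j^q$, independently of the past.
> 2. Ship each $i\in q$ from $\sigma(i)$ if a unit remains there, and from facility 1 otherwise.

If the marginals are correct, then stock-outs are asymptotically negligible and only the probability of using each facility matters. The proof is in the appendix.

**Lemma 1** *Suppose that, under each $g_j^q$, we have $P(\sigma(i)=k)=u^q_{kij}$ for all $k$ and $i\in q$. Let $p^q_{kj}$ be the probability that $\sigma$ uses $k$. Then the following limit exists and satisfies*

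$$\lim_{\theta\to\infty}\frac{\mathbf E[C_{IPFC}(\theta)]}{J^*(\theta)}\le\frac{V+T\sum_{q,k,j}\lambda_j^q\,b_{kj}\,p^q_{kj}}{V+W}.$$

## 4 Proving the Bound

### 4.1 A Simple Example

Take three items and three facilities, as in Section 7 of Jasin and Sinha (2014). Item $i$ must never come from facility $i$, and must come from each of the other two with probability $1/2$. Thus the largest marginal at each facility is $1/2$.

Process the items in the sequence $1,2,3$. Each item keeps its predecessor's facility if it can. Otherwise it moves to the facility that was forbidden to its predecessor. The outcome is $\sigma=(3,3,2)$ or $\sigma=(2,1,1)$, each with probability $1/2$, so the marginals are correct.

Facility 2 is always used, however, because its marginals along the sequence are $\frac12,0,\frac12$ and so rise twice from zero. Shuffling the sequence shares this burden equally. Each facility is then used with probability $\frac23=\frac43\cdot\frac12$.

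The general proof follows the same pattern: a facility pays only when its marginal rises, and shuffling averages the rises.

### 4.2 General Setting

Define

$$B(n)=\max_{m\in\{0,\dots,n\}}\frac{m(n+1-m)}{n}=\begin{cases}\dfrac{n+2}{4}, & n\text{ even},\\[2mm] \dfrac{(n+1)^2}{4n}, & n\text{ odd}.\end{cases}$$

**Theorem 1** (Jasin and Sinha 2014, Theorem 3) *In the model of Section 2, for any optimal LP solution with $W>0$, there are distributions $\{g_j^q\}$ such that*

$$\lim_{\theta\to\infty}\frac{\mathbf E[C_{IPFC}(\theta)]}{J^*(\theta)}\le\sum_{q,k,j}B(|q|)\,F(q,k,j).$$

Since $B(1)=B(2)=1$, the policy is asymptotically optimal when no order has more than two items.

**Constructing the Assignment.** Fix $(q,j)$, drop these indices, and let $n=|q|$. Write $x^+=\max\{x,0\}$. We take $g_j^q$ to be the law of the output of the following procedure, which needs $O(nK)$ arithmetic operations when there are $K$ facilities.

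> **Shuffle and Inherit**
>
> 1. Arrange the items in a uniformly random sequence.
> 2. The first item $i$ *draws* facility $k$ with probability $u_{ki}$.
> 3. For each later item $i$, let $h$ be its immediate predecessor and let $k=\sigma(h)$.
>    - With probability $\min\{1,u_{ki}/u_{kh}\}$, item $i$ *inherits* $k$.
>    - Otherwise, it *draws* a facility $\ell$ with probability proportional to $(u_{\ell i}-u_{\ell h})^+$.

**Lemma 2** *Suppose that $\sum_k u_{ki}=1$ and $0\le u_{ki}\le y_k$ for all $n$ items $i$ and all facilities $k$. Then Shuffle and Inherit satisfies*

$$P(\sigma(i)=k)=u_{ki}\qquad\text{and}\qquad P(\sigma\text{ uses }k)\le B(n)\,y_k\qquad\forall\,i,k.$$

**The Proof.** Condition on the sequence and argue by induction along it. The first item has the correct marginals. If $h$ has the correct marginals and $i$ comes next, then $i$ inherits $k$ with probability $\min\{u_{kh},u_{ki}\}$. It therefore makes a draw with probability $1-\sum_\ell\min\{u_{\ell h},u_{\ell i}\}=\sum_\ell(u_{\ell i}-u_{\ell h})^+$. This is exactly the normalizing constant of the draw, so

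$$P(i\text{ draws }k\mid\text{the sequence})=(u_{ki}-u_{kh})^+.$$

The probabilities of inheriting $k$ and of drawing $k$ add up to $u_{ki}$, as required. (A zero denominator in Step 3 is thus met with probability zero.)

A facility is used only if some item draws it. In a random sequence, item $i$ comes first with probability $1/n$, and comes immediately after a given $h\ne i$ with probability $(n-1)!/n!=1/n$. By the union bound,

$$P(\sigma\text{ uses }k)\le\frac1n\Big[\sum_i u_{ki}+\sum_i\sum_{h\ne i}(u_{ki}-u_{kh})^+\Big].$$

The bracket is a convex function of $(u_{ki})_{i\in q}\in[0,y_k]^n$, so it is maximized at a vertex of this cube. At a vertex with $m$ coordinates equal to $y_k$, its value is $[m+m(n-m)]\,y_k\le nB(n)\,y_k$. ■

**Proof of Theorem 1.** Let $\beta=\sum_{q,k,j}B(|q|)F(q,k,j)$, and note that $\beta\ge1$. By (2), (3), and Lemma 2, the marginals are correct and $p^q_{kj}\le B(|q|)\,y^q_{kj}$. Lemma 1 then bounds the limit by $(V+\beta W)/(V+W)\le\beta$. ■

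## 5 Conclusion

The Jasin–Sinha guarantee follows from maximally coupling consecutive items in a random sequence. The proof also gives the constant a simple meaning. If $m$ of $n$ items are marked and the items are shuffled, the expected number of runs of marked items is $m(n+1-m)/n$. The constant $B(n)$ is the largest value of this expectation.

The factor in Lemma 2 is best possible for $n\le3$. For $n\le2$ it equals 1. For $n=3$, every assignment in the example of Section 4.1 uses at least two facilities, while $\sum_k y_k=3/2$. For $n\ge12$ the factor is not best possible, by Ma (2023). It would be interesting to find a rule as elementary as ours that attains the best factor for every order size.

## APPENDIX A: Proofs

**Proof of Lemma 1.** We treat the denominator and the numerator in turn.

*The optimal cost.* Take any policy at scale $\theta$. Among the orders of type $q$ from region $j$, count those whose item $i$ is shipped from $k$, and those that use $k$ at all. Divide the expectations of these counts by $\theta T\lambda_j^q$. The resulting numbers satisfy (1)–(3), and the policy's expected cost is $\theta$ times their objective value. Hence $J^*(\theta)\ge\theta(V+W)$.

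Also, $J^*(\theta+\theta')\le J^*(\theta)+J^*(\theta')$, because we may split the stock and run two policies one after the other. Fekete's lemma states that $a_N/N$ converges for every nonnegative real sequence with $a_{N+N'}\le a_N+a_{N'}$. Applying it with $N=\theta T$ shows that $J^*(\theta)/\theta$ converges to a limit that is at least $V+W>0$.

*The cost of IPFC.* If every sampled assignment could be carried out, the expected total cost would be exactly $\theta A$, where

$$A=V+T\sum_{q,k,j}\lambda_j^q\,b_{kj}\,p^q_{kj}.$$

Diverting one item to facility 1 changes the cost by at most $\max_{k,i,j}(c_{kij}+b_{kj})$ in absolute value. It remains to count the diversions.

For $k\ne1$, let $N_{ki}$ be the number of periods in which the sampled assignment sends item $i$ to facility $k$. This variable is binomial with $\theta T$ trials. Its variance is at most $\theta T$, and its mean is at most $\theta S_{ki}$ by (1). The expected number of units of $i$ diverted from $k$ is therefore

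$$\mathbf E\big[(N_{ki}-\lfloor\theta S_{ki}\rfloor)^+\big]\le1+\mathbf E\big|N_{ki}-\mathbf E N_{ki}\big|\le1+\sqrt{\theta T}.$$

Summing over the finitely many pairs $(k,i)$ gives $\mathbf E[C_{IPFC}(\theta)]=\theta A+O(\sqrt\theta)$. Thus $\mathbf E[C_{IPFC}(\theta)]/J^*(\theta)$ converges, and its limit is at most $A/(V+W)$. ■

## References

Blum, Avrim, Carl Burch. 2000. On-line learning and the metrical task system problem. *Machine Learning* **39**(1) 35–58.

Geulen, Sascha, Berthold Vöcking, Melanie Winkler. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. *Proceedings of the 23rd Conference on Learning Theory (COLT)*.

Jasin, Stefanus, Amitabh Sinha. 2014. LP-based artificial dependency for probabilistic etail order fulfillment. Ross School of Business Working Paper No. 1250, University of Michigan.

Jasin, Stefanus, Amitabh Sinha. 2015. An LP-based correlated rounding scheme for multi-item ecommerce order fulfillment. *Operations Research* **63**(6) 1336–1351.

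Lindvall, Torgny. 1992. *Lectures on the Coupling Method*. Wiley.

Ma, Will. 2023. Order-optimal correlated rounding for fulfilling multi-item e-commerce orders. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2023.1219. arXiv:2207.04774.

Phan, Buu, Gergely Flamich, Ashish Khisti, Shahab Asoodeh. 2026. Multi-marginal couplings for Metropolis-Hastings. arXiv:2605.12807.
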